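# The supremum of smooth empirical processes on non-convex planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for empirical processes indexed by Hölder classes are usually stated on convex sets. We find what replaces them on a simply connected planar domain of finite intrinsic diameter, for integer smoothness $s$ measured along paths in the domain. For every distribution and sample size, the expected supremum is given by an explicit integral over the chords of the domain. The formula holds up to constant factors and an additive term of order $n^{-1/2}$ (or $n^{-1/2}\ln n$ if $s=1$). For $s\ge2$ it yields a necessary and sufficient condition for the Donsker property. We also find all sequences $(p_s)$ of worst-case rate exponents that such domains can have: they are the concave sequences in $[0,1/2]$ with $p_{s+1}\ge\min\{1/2,(1+1/s)p_s\}$. Finally, we give a bounded spiral, of infinite intrinsic diameter, on which the usual Hölder ball has no distribution-free rate for any smoothness $\alpha>1$.

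## 1. Introduction

The distance between an empirical distribution and the true one is often measured by testing both against smooth functions. What smoothness buys depends on the shape of the sample space. Two known results frame this question.

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathcal X\subset\mathbb R^d$. Let $P_n$ be their empirical measure and $\mathbb X_n(f)=P_nf-Pf$. The first result is Theorem 4 of Schreuder (2020); see also Kloeckner (2020, Theorem C). If $\mathcal X$ is bounded and **convex**, the expected supremum of $\mathbb X_n$ over a Hölder ball of order $\alpha$ is $O(n^{-(\alpha/d\wedge1/2)})$, uniformly in $P$, with an extra factor $\ln n$ when $\alpha=d/2$.

The second result concerns Lipschitz functions on the line. There the expected supremum is exactly $\int\mathbb E|\mathbb X_n(\mathbf 1_{(t,\infty)})|\,dt$. This leads to sharp criteria for the parametric rate and the central limit theorem (Giné and Zinn, 1986; del Barrio et al., 1999; Bobkov and Ledoux, 2019). A similar formula holds on trees (Evans and Matsen, 2012).

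This note asks how far the convexity assumption in the first result can be weakened, and answers with a formula of the second kind. A chord cuts a simply connected planar domain in two, as a point cuts the line. To each chord we attach one test function, a truncated power supported on one side of it. For integer smoothness and finite intrinsic diameter, these functions account for the whole supremum, apart from a term of the size found on convex sets. We then determine every curve "rate exponent against smoothness" that these domains can produce.

Earlier results for non-convex sample spaces give sufficient conditions by partitioning into simple pieces (van der Vaart, 1996). In analysis, Evans and Harris (1987) reduce Sobolev embeddings on generalized ridged domains to problems on trees. Netrusov and Safarov (2005) show that rough boundaries can change the effective dimension in Weyl's law. Zobin (1999) and Shvartsman and Zobin (2016) use planar separation to construct smooth functions that obstruct extension. The trees formed by parallel chords of a polygon appear in Bandelt et al. (2015). We use ideas of this kind, together with Whitney's (1934) Taylor estimate along curves. We know of no earlier two-sided bound for the empirical process on general domains of the type studied here.

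Section 2 introduces the function classes and the chords, and Section 3 collects the probabilistic tools. The main results are in Section 4. Section 5 treats two domains outside their scope. The longer proofs are in the appendix.

### Notations

We write $|\cdot|$ for the Euclidean norm and $D^k$ for the partial derivative with multi-index $k$, whose order is $|k|$. A *domain* is a non-empty connected open set. All paths are polygonal and stay in the domain. The *intrinsic distance* between two points is the infimum of the lengths of the paths joining them.

A domain $\mathcal X\subset\mathbb R^2$ is *admissible* if it is simply connected and its intrinsic diameter $\Lambda$ is finite. Nothing else is assumed about its boundary. Unless stated otherwise, $c,C>0$ depend only on $s$ and $\Lambda$ and may change from line to line. The $\sigma_i$ are independent Rademacher signs, independent of the sample.

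## 2. A primer on Hölder classes and chords

### 2.1. Hölder classes on a domain

For an integer $s\ge1$, let $\mathcal H^s$ be the class of $f\in C^{s-1}(\mathcal X)$ such that

- $\|D^kf\|_\infty\le1$ for $|k|\le s-1$;
- $D^kf$ is $1$-Lipschitz for the intrinsic distance when $|k|=s-1$.

On a convex set, this class lies between the usual Hölder balls of radii 1 and 2. Its integral probability metric is $d_s(P,Q)=\sup_{f\in\mathcal H^s}|Pf-Qf|$. The class is separable for locally uniform convergence, so the suprema below are measurable.

The *cost* of a path $\gamma$ starting at $y$ is $\int_\gamma|x-y|^{s-1}|dx|$. For a finite set $Z\subset\mathcal X$, let $\rho_s(y,Z)$ be the infimum of the costs of the paths from $y$ to $Z$. Note that

$$\text{a path that reaches distance }\delta\text{ from }y\text{ has cost at least }\delta^s/s.\tag{1}$$

Let $T_zf$ be the Taylor polynomial of degree $s-1$ of $f$ at $z$.

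**Lemma 1** (after Whitney). *On any planar domain, if $f\in\mathcal H^s$ and $\gamma$ is a path from $y$ to $z$, then $|f(y)-T_zf(y)|\le C_s\operatorname{cost}(\gamma)$.*

*Proof.* The function $\tau\mapsto T_{\gamma(\tau)}f(y)$ is Lipschitz. Its derivative telescopes almost everywhere to

$$\sum_{|k|=s-1}\frac{(y-\gamma(\tau))^k}{k!}\,\frac{d}{d\tau}D^kf(\gamma(\tau)).$$

Integrating this expression gives the bound. ∎

### 2.2. Chords

Let $\mathcal X$ be admissible and fix any $o\in\mathcal X$. Let $\Theta$ consist of the four unit vectors with arguments $0,\pi/4,\pi/2,3\pi/4$. For $\theta\in\Theta$, a *$\theta$-chord of level $t$* is a connected component of $\mathcal X\cap\{x:\theta\cdot x=t\}$. We write $\theta_J$ and $t_J$ for the direction and level of a chord $J$.

We use the classical crosscut theorem (Pommerenke, 1992, Section 2.4): $\mathcal X\setminus J$ has exactly two components, and $J$ lies in the boundary of both. In particular, the two local sides of $J$ belong to different components. Let $O_J$ be the component containing $o$, and $H_J$ the other one. The four chords through $o$ play no role, and we put $H_J=\emptyset$ for them.

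For distinct chords of the same direction, write $J'\prec J$ if $J'\subset H_J$. Then the connected set $O_J\cup J$ contains $o$ and misses $J'$, so

$$J'\prec J\quad\Longrightarrow\quad J\subset O_{J'}\ \text{ and }\ H_{J'}\subset H_J.\tag{2}$$

If neither $J'\prec J$ nor $J\prec J'$, the connected set $H_J\cup J$ misses $J'$ and meets $O_{J'}$, so $H_J\cap H_{J'}=\emptyset$. Thus, within one direction, the sets $H_J$ are nested or disjoint.

We measure sets of chords by

$$\mu(A)=\sum_{\theta\in\Theta}\int_{\mathbb R}\#\{J\in A:\theta_J=\theta,\ t_J=t\}\,dt .$$

The Borel structure comes from covering $\mathcal X$ by countably many discs and parametrizing the $\theta$-chords that meet each disc by their level. The relation $x\in H_J$ is Borel, since separation can be tested on paths with rational inner vertices. A chord with $x\in H_J$ meets every path from $x$ to $o$, and hence

$$\mu\{J:x\in H_J\}\le4\Lambda .\tag{3}$$

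**Remark 1.** For fixed $y$ and $\theta$, the $\theta$-chords with $y\in H_J$ are totally ordered. By (2), their first hitting times along a path from $y$ to $o$ embed them increasingly in $[0,1]$. A finite measure on these chords with a density with respect to $\mu$ has no atoms. They can therefore be split into consecutive parts of prescribed masses.

The test function of a chord, and the *chord integral* of a probability measure $Q$, are

$$u_J(x)=(\theta_J\cdot x-t_J)^{s-1}\mathbf 1_{H_J}(x),\qquad I_s(Q)=\int\|u_J\|_{L_2(Q)}\,d\mu(J),$$

with the convention $0^0=1$.

**Lemma 2.** *For every Borel function $a$ on chords with $|a|\le1$, the function $c\int a(J)u_J\,d\mu(J)$ belongs to $\mathcal H^s$.*

*Proof.* Fix $\theta$ and a disc $B\subset\mathcal X$. On $B$, the $\theta$-chords missing $B$ contribute a polynomial of degree at most $s-1$ in $\theta\cdot x$. Those meeting $B$ contribute

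$$\int a(t)(\theta\cdot x-t)^{s-1}\mathbf 1\{\pm(\theta\cdot x-t)>0\}\,dt,$$

with a sign depending on $t$. This is a $C^{s-1}$ function of $\theta\cdot x$ whose derivative of order $s-1$ is $(s-1)!$-Lipschitz. In both contributions, derivatives of order at most $s-1$ are obtained by differentiating the polynomial factor. They are bounded by (3) and $|\theta\cdot x-t_J|\le\Lambda$. ∎

## 3. Empirical processes and a Dudley-type bound

### 3.1. Symmetrization

Let $\widehat R_n(\mathcal H^s)=\mathbb E_\sigma\sup_{f\in\mathcal H^s}\frac1n\sum_i\sigma_if(X_i)$. The symmetrization inequalities (van der Vaart and Wellner, 1996, Section 2.3) and Khintchine's inequality give, for bounded $g$,

$$\mathbb E\,d_s(P_n,P)\le2\,\mathbb E\widehat R_n(\mathcal H^s),\qquad \mathbb E\Big|\frac1n\sum_i\sigma_ig(X_i)\Big|\le2\,\mathbb E|\mathbb X_n(g)|+\frac{|Pg|}{\sqrt n},\tag{4}$$

$$\mathbb E_\sigma\Big|\frac1n\sum_i\sigma_ig(X_i)\Big|\ge\frac{\|g\|_{L_2(P_n)}}{\sqrt{2n}}.\tag{5}$$

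### 3.2. Chaining with Taylor polynomials

**Lemma 3.** *On any planar domain, let $Z_0,\dots,Z_N$ be non-empty subsets with $|Z_j|\le A2^j$, and put $e_j=\|\rho_s(\cdot,Z_j)\|_{L_2(P_n)}$. Then*

$$\widehat R_n(\mathcal H^s)\le C_s\Big[e_N+\sqrt{A/n}\,\Big(1+\sum_{j=0}^N2^{j/2}e_j\Big)\Big].$$

*Proof.* Choose $z_{ij}\in Z_j$ minimizing $\rho_s(X_i,\{z\})$, and let $f_j=(T_{z_{ij}}f(X_i))_{i\le n}$. These vectors lie in a fixed subspace of $\mathbb R^n$ of dimension at most $C_sA2^j$. By Lemma 1, $\|f-f_j\|_{L_2(P_n)}\le C_se_j$.

The Rademacher average of an $L_2(P_n)$-ball of radius $r$ in a subspace of dimension $D$ is at most $r\sqrt{D/n}$. Apply this to each term of $f=f_0+\sum_{j=1}^N(f_j-f_{j-1})+(f-f_N)$, with $D=n$ for the last term. ∎

## 4. Main results

Put $\omega_n=n^{-1/2}$ if $s\ge2$, and $\omega_n=n^{-1/2}\ln(en)$ if $s=1$.

**Theorem 1.** *Let $\mathcal X$ be admissible and let $s\ge1$ be an integer. For all $n\ge1$ and all points $X_1,\dots,X_n\in\mathcal X$,*

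$$c\,\frac{1+I_s(P_n)}{\sqrt n}\le\widehat R_n(\mathcal H^s)\le C\Big(\frac{I_s(P_n)}{\sqrt n}+\omega_n\Big).\tag{6}$$

*For every distribution $P$ on $\mathcal X$,*

$$c\int\mathbb E|\mathbb X_n(u_J)|\,d\mu(J)\le\mathbb E\,d_s(P_n,P)\le C\Big(\int\mathbb E|\mathbb X_n(u_J)|\,d\mu(J)+\omega_n\Big).\tag{7}$$

*The constants depend only on $s$ and the intrinsic diameter.*

For $s\ge2$, the two sides of (6) match for every configuration of points. On a convex domain each line carries at most one chord, so $I_s\le C$, and we recover Schreuder's rates for $d=2$ and integer smoothness.

For $s=1$ some logarithm is necessary, because the uniform law on a square has rate $\sqrt{\ln n/n}$ (Ajtai et al., 1984). We do not determine its best power.

**Corollary 1.** *Let $\mathcal X$ be admissible, $s\ge2$ an integer and $P$ a distribution on $\mathcal X$. The following are equivalent:*

1. *$I_s(P)<\infty$;*
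2. *$\mathbb E\,d_s(P_n,P)=O(n^{-1/2})$;*
3. *$\mathcal H^s$ is $P$-Donsker.*

We now turn to bounds that are uniform in $P$. Define

$$M_n(s)=\sup_P\mathbb E\,d_s(P_n,P),\qquad p_s(\mathcal X)=\liminf_{n\to\infty}\frac{-\ln M_n(s)}{\ln n}.$$

A bounded convex planar domain has $p_s=1/2$ for every $s\ge1$.

**Theorem 2.** *A sequence $(p_s)_{s\ge1}$ equals $(p_s(\mathcal X))_{s\ge1}$ for some admissible domain if and only if it takes its values in $[0,1/2]$ and*

$$2p_s\ge p_{s-1}+p_{s+1}\quad(s\ge2),\qquad p_{s+1}\ge\min\Big\{\frac12,\frac{s+1}{s}\,p_s\Big\}\quad(s\ge1).\tag{8}$$

An admissible domain can thus imitate any real dimension $D\ge2$, with $p_s=s/D\wedge1/2$. It can also have exponents such as $(0,\frac12,\frac12,\dots)$ or $(0,\frac14,\frac38,\frac12,\dots)$, which no single dimension describes. On the other hand, if two derivatives give no polynomial rate on an admissible domain, then no number of derivatives does.

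## 5. Some extensions

The finite intrinsic diameter cannot be omitted from Theorem 2, as the next sequence is not concave.

**Proposition 1.** *For every integer $s_0\ge2$, there is a bounded simply connected planar domain with $p_s=0$ for $s\le s_0$ and $p_s=1/2$ for $s>s_0$.*

One might hope to save the convex rates by measuring the top derivatives with the Euclidean distance. Let $r$ be the largest integer strictly below $\alpha$. The norm used by Schreuder (2020) is

$$\max_{|k|\le r}\|D^kf\|_\infty+\max_{|k|=r}\sup_{x\ne y}\frac{|D^kf(x)-D^kf(y)|}{|x-y|^{\alpha-r}}.$$

Call its unit ball $\mathcal E^\alpha$. For $\alpha\le1$ these functions extend to $\mathbb R^d$ with the same norm, so the convex rates hold on every bounded set. This stops at $\alpha=1$.

**Proposition 2.** *For every $d\ge2$, there is a bounded simply connected domain in $\mathbb R^d$ such that, for every real $\alpha>1$,*

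$$\inf_{n\ge1}\ \sup_P\ \mathbb E\sup_{f\in\mathcal E^\alpha}|\mathbb X_n(f)|>0 .$$

We leave open the analogues of Theorems 1 and 2 for non-integer smoothness, multiply connected domains and higher dimensions.

## 6. Appendix: proofs

### 6.1. Two approximation lemmas

Let $\mathcal X$ be admissible and let $\mathcal C$ be a finite set of chords. A chord $J$ is *shielded from $y$* if some $J'\in\mathcal C$ of the same direction satisfies $y\in H_{J'}$ and $J'\preceq J$. Put

$$w_{\mathcal C}(y)=\int|u_J(y)|\,\mathbf 1\{J\text{ is not shielded from }y\}\,d\mu(J).$$

The first lemma converts chords into centres for Taylor expansions. The second chooses the chords.

**Lemma 4.** *If $m\ge1$ and $|\mathcal C|\le m$, there is $Z\subset\mathcal X$ with $|Z|\le Cm$ such that*

$$\rho_s(y,Z)\le C\big(w_{\mathcal C}(y)+m^{-s/2}\big)\qquad\text{for all }y\in\mathcal X.$$

*Proof.* **Step 1: the centres.** Let $\delta_0=m^{-1/2}$. The *scales* are the numbers $2^j\delta_0\le\max(\delta_0,2\Lambda)$, $j\ge0$. A *$\delta$-crossing* is an intersection point of two chords of $\mathcal C$ of different directions, lying at distance at least $3\delta$ from their four ends. Let $Z$ consist of:

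- the point $o$;
- for each end of each chord of $\mathcal C$, a point of that chord within $\delta_0$ of the end;
- for each scale $\delta$, each square of the grid $\delta\mathbb Z^2$ and each pair of directions, one $\delta$-crossing with these directions in that square, if there is any.

Then $|Z|\le1+2m+6\sum_\delta(\Lambda/\delta+2)^2\le Cm$.

**Step 2: an almost taut path.** Fix $y\ne o$ and $\eta>0$. Choose a path $\gamma:[0,1]\to\mathcal X$ from $y$ to $o$ that minimizes $\sum_{\theta\in\Theta}\int|\theta\cdot\gamma'|$ up to $\eta$. Let $E_\theta$ be the union of the intervals $[\tau,\tau']$, $\tau<\tau'$, such that $\gamma(\tau)$ and $\gamma(\tau')$ lie on the same $\theta$-chord.

Take finitely many such intervals with disjoint interiors, and replace $\gamma$ on each of them by a straight segment. The path stays in $\mathcal X$. Its $\theta$-variation on these intervals disappears, and its variation in the other directions does not increase. So the intervals carry $\theta$-variation at most $\eta$.

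Up to a countable set, $E_\theta$ is the union of the interiors of its intervals. A compact subset of this union has a finite subcover, and a minimal subcover splits into two families of disjoint intervals. Therefore

$$\int_{E_\theta}|\theta\cdot\gamma'|\le2\eta.\tag{9}$$

Call $\tau\in(0,1)$ *$\theta$-good* if $\tau\notin E_\theta$, $\tau$ is not a vertex time and $\theta\cdot\gamma'(\tau)\ne0$. The $\theta$-chord $J(\tau)$ through $\gamma(\tau)$ is then met exactly once by $\gamma$, and transversally. Hence $y\in H_{J(\tau)}$.

**Step 3: stopping the path.** Let $\tau_1$ be the first time by which $\gamma$ has met chords of $\mathcal C$ of two different directions, with $\tau_1=1$ if this never happens. There is $\theta_0\in\Theta$ such that all chords of $\mathcal C$ met before $\tau_1$ have direction $\theta_0$.

Let $\theta\ne\theta_0$ and let $\tau<\tau_1$ be $\theta$-good. Then $J(\tau)$ is not shielded from $y$, since by (2) a shielding chord would meet $\gamma([0,\tau])$.

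For a non-zero vector $v$, at most one $\theta\in\Theta$ has $|\theta\cdot v|<\sin(\pi/8)|v|$. So for any two vectors $v,v'$,

$$|v|^{s-1}|v'|\le C\sum_{\theta\ne\theta_0}|\theta\cdot v|^{s-1}|\theta\cdot v'|.$$

Apply this with $v=y-\gamma(\tau)$ and $v'=\gamma'(\tau)$. On good times, $\tau\mapsto J(\tau)$ is injective and sends $|\theta\cdot\gamma'|\,d\tau$ to the restriction of $\mu$ to its image. Together with (9), this gives

$$\kappa:=\operatorname{cost}(\gamma|_{[0,\tau_1]})\le C\big(w_{\mathcal C}(y)+\eta\big).\tag{10}$$

**Step 4: reaching a centre.** If two directions are never met, the path ends at $o\in Z$ and (10) suffices. Otherwise $\gamma([0,\tau_1])$ meets chords $J,J'\in\mathcal C$ of different directions, at points $b,b'$. Let $\delta$ be the smallest scale such that $\gamma([0,\tau_1])$ stays within distance $\delta$ of $y$. By (1), $\delta^s\le\delta_0^s+C\kappa$.

We claim that $b$ or $b'$ can be joined to $Z$ by a path of length at most $7\delta$. If an end of $J$ is within $6\delta$ of $b$, or an end of $J'$ within $6\delta$ of $b'$, we follow that chord.

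Suppose not. The lines of $J$ and $J'$ make an angle of at least $\pi/4$. They therefore meet at a point $x$ within $\sqrt2|b-b'|\le3\delta$ of both $b$ and $b'$, and $x$ is a $\delta$-crossing. So $Z$ contains a $\delta$-crossing $z$ with the same directions and $|x-z|\le\sqrt2\delta$. Let $J''$ be the chord through $z$ parallel to $J'$. The lines of $J$ and $J''$ meet within $2\delta$ of both $x$ and $z$, so the chords themselves meet. Following $J$ and then $J''$ proves the claim.

This last path stays within $8\delta$ of $y$ and adds at most $C\delta^s$ to the cost. Thus $\rho_s(y,Z)\le C(\kappa+\delta_0^s)$. Use (10) and let $\eta\to0$. ∎

**Lemma 5.** *Let $Q$ be a finitely supported probability measure on $\mathcal X$. There are sets of chords $\mathcal C_m$, $m\ge1$, with $|\mathcal C_m|\le16m$ and*

$$\sum_{j\ge0}2^{j/2}\|w_{\mathcal C_{2^j}}\|_{L_2(Q)}\le C\,I_s(Q).$$

*Proof.* It suffices to treat one direction $\theta$ with $4m$ chords. Put $t(y)=\theta\cdot y$, $G(J)=\|u_J\|_{L_2(Q)}$ and $S_J=H_J\cap\operatorname{supp}Q$. The non-empty sets $S_J$ form a finite family $\mathcal S$ whose members are nested or disjoint.

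**Step 1: runs.** Let $V\ge0$ be a monotone superadditive set function. Say that $S\in\mathcal S$ has *rank* $l\in\mathbb Z$ if $2^l\le V(S)<2^{l+1}$. If $T$ is maximal among the sets of rank $l$, the sets of rank $l$ contained in $T$ form a *run* with *top* $T$.

The runs partition $\{S\in\mathcal S:V(S)>0\}$. The sets of a run are nested, since two disjoint ones would give $V(T)\ge2^{l+1}$. The tops containing a given top are nested and have strictly increasing ranks.

We use two families of runs. The first comes from $V=Q$. To a run with top $T$ we attach $\varphi_T=\mathbf 1_T/Q(T)^{1/2}$.

The second is needed only if $r:=s-1\ge1$. Put

$$\|g\|_S=\Big(\int_S|g|^{2r}dQ\Big)^{1/(2r)},\qquad q(S)=\|1\|_S,\qquad v(S)=\min_{z\in\mathbb R}\|t-z\|_S,$$

and take $V=v^{2r}$, which is monotone and superadditive.

For $S\in\mathcal S$, let $S_0$ be the smallest set in its run of the *first* family, and let $z(S)$ be the minimizer defining $v(S_0)$. If $z^*$ is the minimizer for $S$, the triangle inequality on $S_0$ gives $q(S_0)|z(S)-z^*|\le2v(S)$. Since $q(S)\le\sqrt2\,q(S_0)$,

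$$\|t-z(S)\|_S\le4v(S).\tag{11}$$

To a run of the second family with top $T$ we attach $\psi_T=|t-z(T)|^r\mathbf 1_T/v(T)^r$. All the attached functions have $L_2(Q)$-norm at most $C$.

**Step 2: domination.** Let $T$ and $T'$ be the tops of the runs of $S=S_J$ in the first and second family. We claim that, on $S$,

$$|u_J|\le C\,G(J)\,(\varphi_T+\psi_{T'}),\tag{12}$$

where $\psi_{T'}$ is omitted if $s=1$ or $v(S)=0$. In those two cases $|u_J|$ is constant on $S$, equal to $G(J)/Q(S)^{1/2}$, and (12) follows.

Otherwise, $G(J)^{1/r}=\|t-t_J\|_S\ge v(S)\ge v(T')/2$. By (11),

$$q(S)\,|z(T')-t_J|\le4v(T')+G(J)^{1/r}\le9\,G(J)^{1/r}.$$

Now (12) follows from $|t-t_J|\le|t-z(T')|+|z(T')-t_J|$.

**Step 3: almost orthogonality.** We show that

$$\text{the sum of the functions attached to any }K\text{ runs has }L_2(Q)\text{-norm at most }C\sqrt K.\tag{13}$$

Treat the two families separately and expand the square. Tops are nested or disjoint. So it suffices to show that, if $T_0\subset T_1\subset\cdots$ are all the tops of one family containing a top $T_0$, then the restrictions to $T_0$ of their functions have norms summing to at most $C$.

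For the first family this sum is $\sum_k(Q(T_0)/Q(T_k))^{1/2}\le C$.

For the second, write $z_k,v_k,q_k$ for $z(T_k),v(T_k),q(T_k)$. By (11), $q_i|z_{i+1}-z_i|\le8v_{i+1}$. Moreover $z_{i+1}=z_i$ unless $T_i$ and $T_{i+1}$ have different ranks for $Q$. Let $\mathcal I$ be the set of these exceptional indices. The $Q$-ranks of $T_i$, $i\in\mathcal I$, increase strictly, so $\sum_{i\in\mathcal I}q_0/q_i\le C$. We have

$$\beta_k:=\frac{\|t-z_k\|_{T_0}}{v_k}\le4\frac{v_0}{v_k}+8\sum_{i\in\mathcal I,\ i<k}\frac{q_0}{q_i}\,\frac{v_{i+1}}{v_k}.$$

The ranks for $v^{2r}$ increase strictly too, so $\sum_{k\ge i}v_i/v_k\le C$ for each $i$. Hence $\sum_k\beta_k\le C$, and $\sum_k\|\psi_{T_k}\mathbf 1_{T_0}\|_{L_2(Q)}=\sum_k\beta_k^r\le C$. This proves (13).

**Step 4: choosing the chords.** The *mass* of a run is the integral of $G\,d\mu$ over the chords $J$ with $S_J$ in that run. List the runs of both families by decreasing mass $\lambda_1\ge\lambda_2\ge\cdots$, completing the list with zeros. Let $\chi_i$ be the function attached to the $i$-th run. We have $\sum_i\lambda_i\le2I_s(Q)$.

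The chords of a run are totally ordered. For $i\le m$ with $\lambda_i>0$, use Remark 1 to split those of the $i$-th run into $k_i=\lceil(m/i)^{2/3}\rceil$ consecutive parts of equal mass. Select one chord in each part. This uses at most $\sum_{i\le m}k_i\le4m$ chords.

Fix $y\in\operatorname{supp}Q$. Within a run, the unshielded chords with $y\in H_J$ form an order interval containing no selected chord. This interval meets at most two parts. By (12), the contribution $w_m$ of the direction $\theta$ to $w_{\mathcal C_m}$ satisfies

$$w_m(y)\le C\sum_i\lambda_i\min\{1,(i/m)^{2/3}\}\,\chi_i(y).$$

We finish as in the proof of Stechkin's inequality. Group the indices into blocks $2^l\le i<2^{l+1}$ and apply (13) to each block:

$$\sum_{j\ge0}2^{j/2}\|w_{2^j}\|_{L_2(Q)}\le C\sum_{l\ge0}2^l\lambda_{2^l}\sum_{j\ge0}2^{(j-l)/2}\min\{1,2^{-2(j-l)/3}\}\le C\sum_i\lambda_i .\qquad∎$$

### 6.2. Proof of Theorem 1

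For a finite signed measure $\nu$, Lemma 2 with $a(J)=\operatorname{sign}\nu(u_J)$ gives

$$\sup_{f\in\mathcal H^s}\nu(f)\ge c\int|\nu(u_J)|\,d\mu(J).$$

Taking $\nu=P_n-P$ proves the lower bound in (7). Taking $\nu=\frac1n\sum_i\sigma_i\delta_{X_i}$ and using (5) gives $\widehat R_n\ge cI_s(P_n)/\sqrt n$. The constant functions give $\widehat R_n\ge1/\sqrt{2n}$. This proves the lower bound in (6).

For the upper bound, apply Lemma 5 with $Q=P_n$, and then Lemma 4. We obtain sets $Z_j$ with $|Z_j|\le C2^j$ and, for every $N$,

$$\sum_{j=0}^N2^{j/2}e_j\le C\Big(I_s(P_n)+\sum_{j=0}^N2^{j(1-s)/2}\Big).$$

Choose $2^N\le n<2^{N+1}$, so that $e_N\le\sqrt{2/n}\,2^{N/2}e_N$. Lemma 3 gives the upper bound in (6).

Finally, (3) gives $\int|Pu_J|\,d\mu\le4\Lambda^s$. By (4) and (5),

$$\frac{\mathbb E\,I_s(P_n)}{\sqrt n}\le C\Big(\int\mathbb E|\mathbb X_n(u_J)|\,d\mu(J)+n^{-1/2}\Big).$$

Together with (4) and (6), this proves the upper bound in (7). ∎

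We record a consequence of this proof. With $B_s=n^{-1/2}(1+\mathbb E\,I_s(P_n))$,

$$B_s\le C\big(\mathbb E\,d_s(P_n,P)+n^{-1/2}\big)\quad(s\ge1),\qquad \mathbb E\,d_s(P_n,P)\le CB_s\quad(s\ge2).\tag{14}$$

### 6.3. Proof of Corollary 1

Jensen's inequality gives $\mathbb E\,I_s(P_n)\le I_s(P)$. The law of large numbers and Fatou's lemma give $I_s(P)\le\liminf_n\mathbb E\,I_s(P_n)$. So (14) shows that 1 and 2 are equivalent. For a uniformly bounded Donsker class, $\sqrt n\,\mathbb E\sup|\mathbb X_n|$ is bounded (van der Vaart and Wellner, 1996, Section 2.3), so 3 implies 2.

Assume 1, and let $K\subset\mathcal X$ be compact. Multiplication by a smooth cutoff, equal to 1 on $K$ and compactly supported in $\mathcal X$, maps $\mathcal H^s$ into a Hölder ball of order $s>1$ on a square. That ball is Donsker, and hence so is $\{f\mathbf 1_K:f\in\mathcal H^s\}$.

Apply (6) to the sample points outside $K$. Symmetrization and Jensen's inequality give

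$$\sup_n\sqrt n\,\mathbb E\sup_{f\in\mathcal H^s}|\mathbb X_n(f\mathbf 1_{K^c})|\le C\Big(P(K^c)^{1/2}+\int\|u_J\mathbf 1_{K^c}\|_{L_2(P)}\,d\mu(J)\Big).$$

By dominated convergence, the right side tends to zero as $K$ exhausts $\mathcal X$. Thus $\sqrt n\,\mathbb X_n$ is uniformly approximated by asymptotically tight sequences in $\ell^\infty(\mathcal H^s)$, and is itself asymptotically tight. Its marginals converge, which proves 3. ∎

### 6.4. Proof of Theorem 2

Constants may now depend on the domain and on the exponents involved. A two-point distribution shows that $cn^{-1/2}\le M_n(s)\le2$, so $p_s\in[0,1/2]$. We use two further observations.

**(A)** *Suppose that $A_1,\dots,A_m$ are disjoint sets of chords and that $\int_{A_i}|u_J(y_i)|\,d\mu\ge\varepsilon$ for some points $y_i$. Then $M_m(s)\ge c\varepsilon$.*

Indeed, take $P=\frac1m\sum_i\delta_{y_i}$ and $n=m$. Each $y_i$ is observed with probability at least $1/2$, and then $\|u_J\|_{L_2(P_n)}\ge|u_J(y_i)|/\sqrt m$. So $B_s\ge\varepsilon/2$. Apply (14) and $M_m(s)\ge cm^{-1/2}$.

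**(B)** *Suppose that for every finite $Y\subset\mathcal X$ and every $m$ there is $Z$ with $|Z|\le Cm\ln(em)$ and $\rho_s(\cdot,Z)\le Cm^{-q}$ on $Y$. Then $p_s\ge q\wedge1/2$.*

This follows from (4) and Lemma 3, with $2^N\le n<2^{N+1}$ and $A=C\ln(en)$. It holds on every planar domain.

**Necessity of concavity.** Let $s\ge2$. Apply the Cauchy–Schwarz inequality first in $L_2(P_n)$, and then with respect to $\mu$ and the sample. This gives $B_s^2\le B_{s-1}B_{s+1}$ for every $P$. By (14), $M_n(s)^2\le CM_n(s-1)M_n(s+1)$. The first condition in (8) follows.

**Necessity of the growth condition.** There is nothing to prove if $p_s=0$. Otherwise let $0<q<p_s$. By (A), there is a constant $C_1$ such that, for every $m$, no $m$ disjoint sets as in (A) exist with $\varepsilon=C_1m^{-q}$.

Fix $m$, a finite set $Y$ and a direction $\theta$. Consider the points $y\in Y$ for which the measure $|u_J(y)|\,d\mu$ on $\theta$-chords has total mass greater than $2\varepsilon$. For each of them, Remark 1 provides a $\theta$-chord $J_y$ with $y\in H_{J_y}$ such that

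$$A_y=\{J\preceq J_y:y\in H_J\}$$

has mass between $\varepsilon$ and $2\varepsilon$.

Among the remaining points, pick $y$ with $J_y$ minimal for $\preceq$. Put $J_y$ in $\mathcal C$, discard every $y'$ with $J_y\in A_{y'}$, and repeat.

If $A_{y'}$ meets $A_y$, then $y'\in H_{J_y}$, so $J_y$ and $J_{y'}$ are comparable. Minimality gives $J_y\in A_{y'}$, and $y'$ is discarded. The sets $A_y$ of the picked points are therefore disjoint, so fewer than $m$ chords are selected. For a discarded point $y'$, all unshielded $\theta$-chords with $y'\in H_J$ lie in $A_{y'}$.

Doing this in the four directions gives $|\mathcal C|\le4m$ and $w_{\mathcal C}\le8\varepsilon$ on $Y$. Since $q<s/2$, Lemma 4 gives $Z$ with $|Z|\le Cm$ and $\rho_s(\cdot,Z)\le Cm^{-q}$ on $Y$. By (1),

$$\rho_{s+1}\le(s\rho_s)^{1/s}\rho_s\le Cm^{-q(s+1)/s}\quad\text{on }Y.$$

Apply (B) and let $q\uparrow p_s$.

**Sufficiency.** Let $(p_s)$ take values in $[0,1/2]$ and satisfy (8). It is then non-decreasing. We start from the square $U=(-1,0)\times(0,1)$, with $o\in U$. If $p_s\equiv1/2$, take $\mathcal X=U$. If $p_s\equiv0$, attach to the right side of $U$ infinitely many disjoint horizontal rectangles of length 1, and apply (A) to their vertical chords.

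In the remaining case, (8) shows that only finitely many $s$ have $p_s<1/2$. For each of them, let $L_s$ be the affine function with $L_s(s)=p_s$ and slope

$$a=\max\{p_{s+1}-p_s,\ p_s/s\}.$$

We have $a>0$, since otherwise monotonicity and concavity would force $p\equiv0$. If $s\ge2$, the two conditions in (8) give $a\le p_s-p_{s-1}$. By concavity, $L_s(s')\ge p_{s'}$ for all $s'\ge1$. Also $L_s(0)\le0\le L_s(1)$. So $L_s(s')=a(s'-1)+b$ with $0\le b\le a$.

*Construction.* Fix $\delta\le1/4$ and integers $K,N\ge1$. Let $g:[0,\delta]\to[0,\delta]$ be the zigzag with $K$ linear legs, where $g(i\delta/K)$ equals $0$ for even $i$ and $\delta$ for odd $i$. With $\eta=\delta/(10N)$, a *bundle* consists of the $N$ disjoint tubes

$$\{x:\ 0\le x_1<\delta,\ \ |x_2-2\delta-3i\eta-g(x_1)|<\eta\},\qquad i=1,\dots,N.$$

It lies between the heights $2\delta$ and $4\delta$.

Let $(a_j,b_j)$ run periodically through the parameters of the functions $L_s$. Put

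$$\delta_j=N_j^{-a_j},\qquad K_j=\lceil N_j^{a_j-b_j}\rceil,$$

where the integers $N_j\ge2^j$ are chosen so that $\delta_1\le1/4$ and $\delta_{j+1}\le\delta_j/2$. Let $\mathcal X$ be the union of $U$ and these bundles. It is open and simply connected, and its intrinsic diameter is finite because $K_j\delta_j\le2$. For every $s\ge1$,

$$N_j^{-a_j(s-1)-b_j}\le K_j\delta_j^s\le2N_j^{-a_j(s-1)-b_j}\le2N_j^{-p_s}.\tag{15}$$

*The exponent is at most $p_s$.* In each tube of bundle $j$, let $y$ be the point of the central curve located seven eighths of the way along the last leg. The horizontal chords through the middle half of each leg separate $y$ from $o$. They have total measure $K_j\delta_j/2$, and $|u_J(y)|\ge(\delta_j/8)^{s-1}$ on them.

By (A), $M_{N_j}(s)\ge cK_j\delta_j^s$. If $p_s<1/2$, this is at least $cN_j^{-p_s}$ for infinitely many $j$. Hence $p_s(\mathcal X)\le p_s$.

*The exponent is at least $p_s$.* Given $m$, put in $Z$ a grid of $O(m)$ points of $U$ with spacing $O(m^{-1/2})$. It serves the points of $U$ at cost $O(m^{-1/2})$.

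If $N_j>m$, a point of bundle $j$ follows its tube to $U$ and then goes straight to the grid. By (15), this costs at most $C(K_j\delta_j^s+m^{-1/2})\le Cm^{-p_s}$.

If $N_j\le m$, let $k=\lceil(m/N_j)^{1/2}\rceil$. In the coordinates $(x_1,x_2-g(x_1))$ each tube is a rectangle, and we add to $Z$ the centres of a $k\times k$ grid on it. Every point of the tube then reaches $Z$ at cost at most

$$CK_j\delta_j^s/k\le CN_j^{-p_s}(N_j/m)^{1/2}\le Cm^{-p_s}.$$

This uses at most $4m$ points in each of at most $\log_2m$ bundles. By (B), $p_s(\mathcal X)\ge p_s$. ∎

### 6.5. Proofs of Propositions 1 and 2

Say that a class *shatters* an infinite set if, for some $c>0$, it realizes every assignment of the values $0$ and $c$ on that set. Its worst-case expected supremum is then at least $c/2$ for every $n$. To see this, take $P$ uniform on $2n$ of the points and give the value $c$ to the unobserved ones.

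*Proof of Proposition 1.* Attach to $U$ the bundles with $N_j=1$, $\delta_j=4^{-j}$ and $K_j=\delta_j^{-s_0}$.

On tube $j$, define a function that starts at zero and rises by $c\delta_j^{s_0}$ across each leg. On each leg, take it to be a smooth step in $x_2$, constant outside the middle half of the leg's height. Extend it by zero to the rest of the domain. For small $c$ it belongs to $\mathcal H^s$ for all $s\le s_0$, and it equals $c$ near the tip. These functions have disjoint supports, so $\mathcal H^s$ shatters an infinite set and $p_s=0$.

For $s>s_0$ we have $K_j\delta_j^s\le\delta_j$. Use the grid on $U$ as above, and a grid of $O(m)$ points in each of the $O(\ln(em))$ tubes with $\delta_j>m^{-1/2}$. Every point then reaches $Z$ at cost $O(m^{-1/2})$. By (B) and the two-point lower bound, $p_s=1/2$. ∎

*Proof of Proposition 2.* It suffices to treat $d=2$, and then take the product with a cube. Let

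$$\mathcal X=\Big\{\Big(1+\frac1{\phi+t}\Big)(\cos\phi,\sin\phi):\ \phi>1,\ 0<t<\pi\Big\}.$$

The parametrization is an injective local diffeomorphism. So $\mathcal X$ is a bounded simply connected domain and $\phi$ is a smooth function on it.

The function $1/\phi$ is Lipschitz for the Euclidean distance. Indeed, take two points with parameters $\phi,\phi'$. If $|\phi-\phi'|\le3\pi/2$, their distance is at least $c|\phi-\phi'|\ge c|1/\phi-1/\phi'|$. Otherwise their moduli differ by at least

$$\frac{|\phi-\phi'|-\pi}{(\phi+\pi)(\phi'+\pi)}\ge c\,\Big|\frac1\phi-\frac1{\phi'}\Big|.$$

Let $\alpha>1$, so that $r\ge1$. Let $g:\mathbb R\to\mathbb R$ have all derivatives of orders $0,\dots,r+1$ bounded by 1. Put $\Phi(\phi)=g(\ln\phi)$ and $f=\Phi\circ\phi$. For $1\le l\le r$ we have $|\Phi^{(l+1)}(\phi)|\le C\phi^{-2}$, so $\Phi^{(l)}$ is a bounded Lipschitz function of $1/\phi$.

For $1\le|k|\le r$, the chain rule gives

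$$D^kf=\sum_{l=1}^{|k|}\Phi^{(l)}(\phi)\,c_{k,l}.$$

The $c_{k,l}$ are polynomials in the derivatives of the polar angle. They are single-valued and smooth on $\mathbb R^2\setminus\{0\}$, hence bounded and Lipschitz on the annulus $1\le|x|\le2$.

Thus $D^kf$ is bounded and Lipschitz for the Euclidean distance, and $cf\in\mathcal E^\alpha$ with $c$ depending only on $\alpha$. Taking for $g$ sums of disjoint bumps centred at integers shows that $\mathcal E^\alpha$ shatters a sequence of points with $\ln\phi=1,2,\dots$ ∎
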